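# Slowly Vanishing Damping of the BFGS Update Can Make the Iterates of the Variable Metric Proximal ADMM Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Yamashita proved the convergence of a proximal alternating direction method of multipliers (ADMM) in which the proximal matrix of a quadratic block comes from the damped update $B_{k+1}=B_k+c_k(B^{\rm BFGS}_{k+1}-B_k)$ with summable weights $c_k$. We show that, for nonincreasing weights tending to zero, summability can be relaxed at most to $c_k=O(1/k)$. For every such sequence with $\sup_k kc_k=\infty$, there are a convex problem with a KKT point and a fixed positive semidefinite proximal term for the other block such that the iterates are unbounded. The problem has six variables in each block, and its solution set contains a line. On the other hand, weights bounded away from zero give convergence under the standard assumptions. Thus the method with $c_k=(k+1)^{-\nu}$ converges for $\nu=0$ and $\nu>1$, but can fail for every $\nu\in(0,1)$. The case $\nu=1$ remains open.

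**Keywords:** alternating direction method of multipliers, variable metric proximal term, damped BFGS update, counterexample, convex optimization

## 1 Introduction

This paper concerns the convex optimization problem

$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathbb R^n,\ y\in\mathbb R^n\},\tag{1.1}$$

where $f$ is closed, proper and convex, and $g$ is a convex quadratic function. For $\beta>0$, its augmented Lagrangian is

$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle+\tfrac\beta2\|Ax+By-b\|^2 .$$

We write $\|z\|_G^2=z^\top Gz$ and denote the set of KKT points $w=(x,y,\lambda)$ by $\Omega^*$.

The classical ADMM [6, 7] minimizes $\mathcal L_\beta$ over $x$ and $y$ in turn. Proximal terms make these subproblems cheaper. Fazel et al. [4] treated fixed semidefinite terms, and He et al. [11] allowed positive definite terms to vary. He, Ma and Yuan [12] allowed a fixed indefinite term, and showed by an example that their linearization factor $3/4$ is optimal. Gu and Yamashita [9] combined these extensions in the variable metric indefinite proximal ADMM (VMIP-ADMM):

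$$\begin{cases}x^{k+1}=\arg\min_x\ \mathcal L_\beta(x,y^k,\lambda^k)+\frac12\|x-x^k\|_S^2,\\ y^{k+1}=\arg\min_y\ \mathcal L_\beta(x^{k+1},y,\lambda^k)+\frac12\|y-y^k\|_{T_k}^2,\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).\end{cases}\tag{1.2}$$

By the *standard assumptions* we mean that $\Omega^*\ne\emptyset$, $S\succeq0$ and $S+\beta A^\top A\succ0$.

Let $M=\nabla^2g+\beta B^\top B$ and $M^\delta=M+\delta I$ with $\delta>0$, and let $s_k=y^{k+1}-y^k$. The proximal matrices of [8, 9] are

$$T_k=B_k-M,\qquad B_{k+1}=B_k+c_k\left(\frac{M^\delta s_ks_k^\top M^\delta}{s_k^\top M^\delta s_k}-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}\right),\qquad c_k\in[0,1],\tag{1.3}$$

with $B_{k+1}=B_k$ if $s_k=0$. In [9] the step is printed as $x^{k+1}-x^k$, as in [8], where the quadratic block is called $x$. We use the step of the quadratic block. The analysis in [9] applies to either choice.

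Gu and Yamashita prove convergence when $B_0\succeq\tau M^\delta$ with $\tau\in(3/4,1)$ and $\sum_kc_k<\infty$. They suggest $B_0=\tau\lambda_{\max}(M^\delta)I$. Summable changes of the metric are the usual hypothesis for variable metric splitting [3, 11], including recent quasi-Newton and proximal point schemes [18, Assumption 1], [14, Assumption 4.2].

However, the experiments in [8, Table 2] improve when $c_k$ decays more slowly, and the undamped method performs best. Weights such as $c_k=1/\sqrt{k+1}$ therefore look like a safe compromise. To our knowledge, neither a convergence theorem nor a counterexample has been published for them. We prove the following.

- If $c_k\downarrow0$ and $\sup_kkc_k=\infty$, then $\{y^k\}$ is unbounded for some problem with $n=6$ and some $S$ satisfying the standard assumptions (Theorem 2.7). This holds for all $\beta,\delta>0$ and $\tau\in(3/4,1]$, with the suggested $B_0$. Within our family of test problems the failure is typical in the sense of Baire.
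- The solution sets of these examples contain a line. For the same weights, problems with a unique KKT point can have arbitrarily large finite excursions (Corollary 2.8).
- If $\inf_kc_k>0$, the method converges under the standard assumptions (Proposition 3.1). Hence the failure is caused by the damping.

The main difficulty is that the metrics cannot be chosen, because (1.3) determines them from the iterates. Our construction uses the following effect. When the steps turn slowly compared with $c_k$, the error $B_k-M^\delta$ nearly annihilates the current step and is carried along as the step turns. Around a slightly nonplanar ellipse, it does not return to its initial value. This defect produces a steady drift in a direction along which the objective is constant.

The effect is a geometric phase in the sense of Berry [1]. Dragging vectors by slowly turning projections is also used in counterexamples for products of projections [13]. We compute the drift by classical averaging [16], and we encode saddle functions in (1.1) by the partial inverse idea of Spingarn [17].

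Section 2 introduces the test problems, gives the technical lemmas and proves the main theorem. Section 3 treats non-vanishing weights and discusses the remaining gap. Section 4 concludes.

## 2 Unboundedness of VMIP-ADMM with slowly vanishing weights

### 2.1 A family of test problems

Fix $\beta,\delta>0$, $\tau\in(3/4,1]$ and any $\sigma\in(0,1)$. Throughout this section, $\varepsilon>0$ is sufficiently small depending only on $\sigma$. Unless stated otherwise, positive constants $C$ and the constants in $O(\varepsilon)$ depend only on $\sigma$.

Let $M_0=(\delta/\sigma)\operatorname{diag}(1,1,1,1-\varepsilon)$, and define $\gamma$ by $\tau(\gamma+\delta)=\delta/\sigma+\delta$. The two blocks are $x=(p,q)$ and $(y,y')$, both in $\mathbb R^4\times\mathbb R^2$. Consider

$$\min\ f(p,q)+\tfrac\gamma2\|y'\|^2\quad\text{s.t.}\quad (M_0/\beta)^{1/2}(p-y)=0,\quad \beta^{-1/2}q=0.\tag{2.1}$$

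We take $S=\operatorname{diag}(0,\sigma I_2)$, $w^0=0$ and $B_0=\tau\lambda_{\max}(M^\delta)I=(\delta/\sigma+\delta)I$. The matrix $A$ is nonsingular. The variable $y'$ stays zero and $B_k$ stays block diagonal, so we discard $y'$.

Apply the change of variables $(M_0+\delta I)^{1/2}$ to $y$ and $p$, followed by a rotation through $\pi/4$ in the last two coordinates. The update (1.3) is covariant under this change. In the new coordinates $M^\delta$ becomes $I$, the matrix $M_0$ becomes a matrix $M_1$ with $(1+\sigma)I\preceq M_1^{-1}=(1+\sigma)I+O(\varepsilon)$, and

$$B_0=I+\tfrac{\varepsilon'}2(0,0,1,1)^\top(0,0,1,1),\qquad 0<\varepsilon'=\tfrac{\varepsilon}{1+\sigma-\varepsilon}\le\varepsilon.\tag{2.2}$$

After an invertible linear change of the multiplier to $(\chi,\mu)\in\mathbb R^4\times\mathbb R^2$, we have

$$\mathcal L_\beta=f(p,q)-\langle\chi,M_1(p-y)\rangle-\langle\mu,q\rangle+\tfrac12\|p-y\|_{M_1}^2+\tfrac12\|q\|^2 .$$

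For a $C^1$ convex-concave function $K$ on $\mathbb R^4\times\mathbb R^2$, put

$$f(p,q)=\sup_\mu\{K(p,\mu)+\langle\mu,q\rangle\},\qquad \mathcal A=(\nabla_yK,-\nabla_\mu K).$$

Then $f$ is closed, proper and convex, and $\mathcal A$ is monotone. Moreover, $(\xi,\mu)\in\partial f(p,q)$ if and only if $(\xi,q)=\mathcal A(p,\mu)$ [15, Theorem 37.5]. Thus the KKT points are given by $p=y$, $q=0$, $\chi=0$ and $\nabla K(y,\mu)=0$.

**Lemma 2.1.** *Let $z^k=(y^k,\mu^k)$, $v^k=(y^k+\chi^k,\mu^k+\sigma q^k)$, $\Xi=\operatorname{diag}(M_1^{-1},(1+\sigma)I)$ and $H_k=\operatorname{diag}(B_k^{-1},I)$. Then (1.2) reads*

$$\begin{aligned}\tilde z^{k+1}&=v^k-\Xi a^{k+1},& a^{k+1}&=\mathcal A(\tilde z^{k+1}),\\ z^{k+1}&=z^k-H_ka^{k+1},\qquad& v^{k+1}&=z^{k+1}+(\Xi-H_k)a^{k+1}.\end{aligned}\tag{2.3}$$

*Proof.* The optimality condition of the $x$-subproblem is $(\xi,\tilde\mu)\in\partial f(p^{k+1},q^{k+1})$, where

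$$\xi=M_1(y^k+\chi^k-p^{k+1}),\qquad\tilde\mu=\mu^k+\sigma q^k-(1+\sigma)q^{k+1}.$$

The other two updates give $B_ks_k=-\xi$, $\chi^{k+1}=M_1^{-1}\xi+s_k$ and $\mu^{k+1}=\mu^k-q^{k+1}$. Set $\tilde z^{k+1}=(p^{k+1},\tilde\mu)$ and $a^{k+1}=(\xi,q^{k+1})$. ∎

We call this sequence the *run* of $K$ and write $\tilde z^k=(\tilde y^k,\tilde\mu^k)$. Note that $\tilde z^{k+1}=J(v^k)$ with $J=(I+\Xi\mathcal A)^{-1}$. Since $\mathcal A$ is continuous and monotone, $J$ is a homeomorphism and is nonexpansive in $\|\cdot\|_{\Xi^{-1}}$.

### 2.2 Notations and conditions on $\{c_k\}$

**Condition 2.1.** The sequence $\{c_k\}\subset[0,1]$ satisfies:

- (a) it is nonincreasing and tends to $0$;
- (b) $\sup_kkc_k=\infty$.

We assume Condition 2.1 in Subsections 2.3–2.5. For $y\in\mathbb R^4$, write $\hat y=(y_1,y_2)$ and $\bar y=(y_1,y_2,y_3)$. Put $E_k=B_k-I$ and $u_k=s_k/\|s_k\|$, with $u_k=0$ if $s_k=0$. Let $l_k\in\mathbb R^3$ consist of the first three entries of the last column of $B_k$.

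Let $\mathcal K$ be the set of $C^1$ convex-concave functions that do not depend on $y_4$ and have a saddle point with $\|(\bar y,\mu)\|\le1$. Convergence of functions will mean locally uniform convergence of values and gradients. With this topology $\mathcal K$ is a closed subset of a Fréchet space, and hence a Baire space.

The next lemma holds for arbitrary weights. The eigenvalue bound in (a) goes back to Fletcher [5], see also [9, Lemma 3.1]. Part (b) uses the potential function of Byrd and Nocedal [2].

**Lemma 2.2.** *Consider (1.3) with $M^\delta$ replaced by $I$. Suppose that $m_1I\preceq B_0\preceq m_2I$, where $0<m_1\le1\le m_2$. With $C$ depending only on $m_1$, $m_2$ and the dimension, the following hold.*

*(a) $m_1I\preceq B_k\preceq m_2I$, $\;E_{k+1}u_k=(1-c_k)E_ku_k$, and $\|E_{k+1}-E_k\|\le Cc_k\|E_ku_k\|$.*

*(b) $\sum_kc_k\|E_ku_k\|^2\le C\|E_0\|^2$.*

*(c) In the run of any $K\in\mathcal K$, we have $0\preceq E_k\preceq\varepsilon I$, $l_k\neq0$, and*

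$$l_{k+1}=l_k+c_ku_{k,4}\bar u_k,\qquad\|l_{k+1}\|^2\le\|l_k\|^2-c_ku_{k,4}^2 .$$

*Proof.* Let $u=u_k\neq0$, and let $B^+$ be the undamped update of $B_k$. Its inverse is $PB_k^{-1}P+uu^\top$ with $P=I-uu^\top$. So the eigenvalue bounds pass to $B^+$ and to $B_{k+1}=(1-c_k)B_k+c_kB^+$. The rest of (a) follows by substituting $B_ku=u+E_ku$ in (1.3).

The function $\Psi(G)=\operatorname{tr}(G-I)-\log\det G$ is convex and nonnegative, and $\Psi(B_0)\le C\|E_0\|^2$. With $t=u^\top B_ku$,

$$\Psi(B_k)-\Psi(B^+)=\frac{\|B_ku\|^2-t^2}{t}+(t-1-\log t)\ge\frac{\|E_ku\|^2}{C}.$$

By convexity, $\Psi(B_k)-\Psi(B_{k+1})\ge c_k\|E_ku\|^2/C$. This gives (b).

In (c), the bounds on $E_k$ follow from (a) and (2.2). Since $(B_ku)_4=0$, the update of the last column is $c_ku_4u$. Hence $(B_k)_{44}\ge(B_0)_{44}>1$. Also $l_k^\top\bar u=-(B_k)_{44}u_4$, so

$$l_{k+1}=\big(I-c_k\bar u\bar u^\top/(B_k)_{44}\big)l_k .$$

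This matrix is invertible and $l_0\ne0$. Expanding $\|l_{k+1}\|^2$ gives the inequality. ∎

The update (1.3) is discontinuous at $s_k=0$. Away from zero steps, the run is stable under perturbations.

**Lemma 2.3.** *If $s_0,\dots,s_{k-1}\ne0$ in the run of $K$, then $z^k,v^k,B_k$ and $\tilde z^{k+1}$ depend continuously on the convex-concave function at $K$.*

*Proof.* Let $\mathcal A'$ and $J'$ belong to another function. Then $J(v)=J'\big(v+\Xi(\mathcal A'-\mathcal A)(J(v))\big)$. By nonexpansiveness, $J'(v')\to J(v)$ as $\mathcal A'\to\mathcal A$ and $v'\to v$. The claim follows by induction on $k$. ∎

### 2.3 A technical lemma on runs that come to rest

We call $K\in\mathcal K$ *resting* if there are $k_1\le k_2$ such that

- (R1) $s_k\ne0$ for $k<k_1$;
- (R2) $\nabla_yK$ vanishes near $\tilde z^{k+1}$ for every $k\ge k_1$;
- (R3) $z^{k_2}=v^{k_2}$, the function $K$ is constant near this point, and $\|(\bar y^{k_2},\mu^{k_2})\|<1$.

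The run of a resting function stops in the interior of the set of saddle points. An arbitrarily weak additional term can then govern all later steps.

**Lemma 2.4.** *Resting functions are dense in $\mathcal K$.*

*Proof.* In this proof we delete the coordinate $y_4$. Since $a_4^k=0$, the recursion (2.3) remains valid in $\mathbb R^5$ with the principal submatrices of $\Xi$ and $H_k$. We call $\bar y$ and $\mu$ the two *parts* of $z$. Note that $s_k\ne0$ exactly when the first part of $a^{k+1}$ is nonzero.

*Step 1: flattening.* Let $K\in\mathcal K$. After a small translation, it has a saddle point $z^\circ$ in the open unit ball. The function

$$\min_{\|p\|\le\rho}\ \max_{\|q\|\le\rho}K(\bar y-p,\mu-q)$$

is convex-concave, equals $K(z^\circ)$ within distance $\rho$ of $z^\circ$, and tends to $K$ locally uniformly as $\rho\to0$. Mollify it with radius $\rho/2$. If differentiable convex-concave functions converge pointwise to a differentiable function, their gradients converge locally uniformly [15, Theorem 35.10].

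We may therefore assume that $K$ is constant on an open ball $\mathcal O$ whose closure lies in the open unit ball. We place the origin at the center of $\mathcal O$.

*Step 2: removing zero steps.* Let $0<\kappa\le\varepsilon^2$. We construct a function

$$K+\tfrac\kappa2(\|\bar y\|^2-\|\mu\|^2)+\sum_{k\ge1}\psi_k\tag{2.4}$$

in whose run every $\tilde z^k$ is *good*. This means that $\tilde z^k$ differs from the earlier points $\tilde z^i$, both of its parts are nonzero, and the first part of $a^k$ is nonzero.

Each $\psi_k$ will be smooth with $\|\nabla^2\psi_k\|\le2^{-k}\varepsilon\kappa$. Its support will avoid the earlier points and lie in a ball about $\tilde z^k$ whose radius is at most a quarter of the norm of either part of $\tilde z^k$. Consequently, all partial sums in (2.4) are strongly convex-concave, and

$$\sum_k\|\nabla\psi_k(z)\|\le\varepsilon\kappa\min\{\|\bar y\|,\|\mu\|\}.\tag{2.5}$$

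At each stage, strong convexity shows that the points which are not good form a closed nowhere dense set. Since $J$ is a homeomorphism, an arbitrarily small translation of the function, together with our origin, makes $\tilde z^1$ good.

Suppose that $\psi_1,\dots,\psi_{k-1}$ are chosen and $\tilde z^1,\dots,\tilde z^k$ are good. Let $\psi_k$ be a small linear function times a cutoff equal to $1$ near $\tilde z^k$. By choosing the linear function, we can replace $a^k$ by any nearby vector $a$ without changing earlier steps. The matrix $\Xi-2H_{k-1}=(\sigma-1)I+O(\varepsilon)$ is invertible, so $v^k=z^{k-1}+(\Xi-2H_{k-1})a$ ranges over a neighborhood of its old value. There are two cases.

- If $\tilde z^{k+1}\neq\tilde z^k$ before the change, take the support away from $\tilde z^{k+1}$. Then $\tilde z^{k+1}=J(v^k)$ ranges over a neighborhood, and we choose it good.
- If $\tilde z^{k+1}=\tilde z^k$, then $v^k=v^{k-1}$. Any sufficiently small nonzero change separates the two points and leaves both good.

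*Step 3: the run of (2.4) tends to zero.* Put $V_k=\|z^k\|^2_{H_k^{-1}}+\|v^k-z^k\|^2_{\Xi^{-1}}$. Expanding (2.3) gives

$$\begin{aligned}&\|z^{k+1}\|^2_{H_k^{-1}}+\|v^{k+1}-z^{k+1}\|^2_{\Xi^{-1}}\\&\quad=V_k-2\langle a^{k+1},\tilde z^{k+1}\rangle-\|\tilde z^{k+1}-z^k\|^2_{\Xi^{-1}}-\|H_ka^{k+1}\|^2_{H_k^{-1}-\Xi^{-1}}.\end{aligned}$$

Here $2\langle a^{k+1},\tilde z^{k+1}\rangle\ge\kappa\|\tilde z^{k+1}\|^2$ and $H_k^{-1}-\Xi^{-1}\succeq\frac{\sigma}{1+\sigma}I$. Since $v^k=\tilde z^{k+1}+\Xi a^{k+1}$, the three subtracted terms total at least $\kappa'V_k$ for a fixed $\kappa'\in(0,1)$. By Lemma 2.2(a),

$$V_{k+1}\le(1+Cc_k)(1-\kappa')V_k.$$

As $c_k\to0$, we obtain $z^k,v^k,\tilde z^k\to0$.

*Step 4: two kinds of approach.* From now on, $z,v,\tilde z,a$ denote one fixed part of these vectors. Inside $\mathcal O$, (2.5) gives

$$a^k=\varphi'(\|\tilde z^k\|)\big(\tilde z^k/\|\tilde z^k\|+O(\varepsilon)\big),\qquad\|a^k\|\le2\kappa\|\tilde z^k\|,\qquad\|\tilde z^{k+1}\|\le2\|v^k\|,\tag{2.6}$$

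where $\varphi(r)=\kappa r^2/2$. If $\|a^k\|\le\varepsilon\|z^k\|$ at some time after the run has entered $\mathcal O$ for good, then

$$\|v^k\|\le2\|z^k\|,\qquad\|a^{k+1}\|\le8\kappa\|z^k\|\le\varepsilon\|z^{k+1}\|.$$

So this inequality persists, and we call the part *slow*. Otherwise we call it *fast*. For a fast part and all large $k$,

$$\|z^k\|,\ \|v^k\|\le3\varepsilon\|\tilde z^k\|,\qquad\|\tilde z^{k+1}\|\le6\varepsilon\|\tilde z^k\|.\tag{2.7}$$

Choose $j$ large and delete all $\psi_k$ with $k>j$. For each part, put $\rho=\frac14\min_{k\le j}\|\tilde z^k\|>0$ and replace its function $\varphi$ by the one with $\varphi(0)=0$ and

$$\varphi'(r)=\min\{\kappa r,\ \max\{r-\rho,0\}/\varepsilon\}.$$

The derivative is unchanged for $r\ge2\rho$. Thus the new function is still convex-concave, and the first $j$ steps are unchanged. Relations (2.6) and the persistence of slowness also remain valid.

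For a fast part, (2.7) gives $\|z^j\|,\|v^j\|<\rho$, so this part stops at once. For a slow part, $\|z^k\|$ is nonincreasing by (2.8) below. Since $J$ is nonexpansive and fixes $0$, induction shows that the run stays in $\mathcal O$ when $j$ is large.

*Step 5: a slow part overshoots and stops.* Put $\alpha_k=\|a^k\|$ and $t_k=\|z^k\|-\rho$. For $k\ge j$, the nonzero vectors among $z^k,a^k,\tilde z^{k+1},a^{k+1}$ have the same direction up to $O(\varepsilon)$. Therefore

$$\begin{aligned}t_{k+1}&=t_k-(1+O(\varepsilon))\alpha_{k+1},\\ \|\tilde z^{k+1}\|-\rho&=t_k+(\sigma+O(\varepsilon))\alpha_k-(1+\sigma+O(\varepsilon))\alpha_{k+1}.\end{aligned}\tag{2.8}$$

Suppose that $\alpha_k>0$ for all $k\geq j$. Then $\alpha_k\to0$ and $\|\tilde z^k\|>\rho$, so $\|\tilde z^k\|\to\rho$ and $t_k$ decreases strictly to $0$. For large $k$, the definition of $\varphi'$ gives $\|\tilde z^{k+1}\|-\rho=O(\varepsilon)\alpha_{k+1}$. With $\theta=\sigma/(1+\sigma)$, (2.8) yields

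$$t_{k+1}=\theta(2t_k-t_{k-1})+O(\varepsilon)t_{k-1}.$$

The ratios $\varrho_k=t_k/t_{k-1}\in(0,1)$ then satisfy

$$\varrho_k(\varrho_k-\varrho_{k+1})=(\varrho_k-\theta)^2+\theta(1-\theta)+O(\varepsilon)\ge\theta(1-\theta)/2 .$$

They decrease by at least a fixed amount at every step, which is impossible.

Hence there is a first $k\ge j$ with $\alpha_{k+1}=0$. Then $\|\tilde z^{k+1}\|\le\rho$ and $\alpha_k>0$, so (2.8) gives $t_k<0$. The part stays forever at $z^{k+1}=v^{k+1}=z^k$, in the open ball of radius $\rho$.

Only finitely many $\tilde z^k$ have norm greater than $\rho$. We can therefore lower $\varphi'$ on a short interval, keeping it continuous and nondecreasing, so that it vanishes slightly beyond $\rho$ and the run is unchanged. The resulting function satisfies (R1)–(R3). The terms added to $K$ have gradient of norm at most $2\kappa\|(\bar y,\mu)\|$, and $\kappa$ is arbitrarily small. ∎

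### 2.4 Technical lemmas on the drift along the solution set

Fix a resting function $K$. The recursion keeps its form under translations of $(\bar y,\mu)$, rotations of $\bar y$, and dilations $z\mapsto z/\varrho$, $K\mapsto\varrho^{-2}K(\varrho\,\cdot)$. Taking $\varrho$ small, we choose coordinates in which:

- $l_{k_1}=(0,0,\ell)$, where $0<\ell\le\varepsilon$ by Lemma 2.2(c);
- the rest point has $\hat y=(2,0)$, $y_3=0$ and $\mu=(0,1)$;
- $K$ is constant on $\{\|(\bar y,\mu)\|\le4\}$, and this ball lies in the original unit ball;
- $\tilde\mu^k\neq0$ for $k_1<k\le k_2$.

Call $L$ a *record* if $kc_k\le Lc_L$ for all $k\le L$. By Condition 2.1(b), $Lc_L\to\infty$ along the records. For parameters $N,\Lambda\ge1$, put

$$\eta=\sqrt{\Lambda/(Lc_L)},\qquad\omega=\eta c_L,\qquad h_k=c_L/c_k.$$

For $k\le L$, the numbers $h_k$ are nondecreasing and lie in $[k/L,1]$. As $L\to\infty$ along the records,

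$$\eta\to0,\qquad\omega\le\eta c_k,\qquad\omega\eta=\Lambda/L,\qquad\omega^2L=\Lambda c_L\to0.\tag{2.9}$$

We study the run of

$$K_L=K-\omega\langle\mu,\hat y\rangle+\frac{U(y)}L,\qquad U(y)=\varepsilon\big(\log\cosh(Ny_3+\|\hat y\|^2)+\|\hat y\|^2\big).\tag{2.10}$$

The function $U$ is convex because $t+\log\cosh t$ is convex and increasing. Also $\nabla K_L(0)=0$. Hence $K_L\in\mathcal K$ and $K_L\to K$. Let $F=-\nabla U$, so that

$$\|\hat F\|\le4\varepsilon\|\hat y\|,\qquad F_3=-\varepsilon N\tanh(Ny_3+\|\hat y\|^2),\qquad F_4=0.$$

The bilinear term makes $\hat y$ travel around an ellipse. We describe this ellipse by $Z_k=e^{i\omega k}(\hat y^k+i\mu^k)\in\mathbb C^2$, and put $Z^\circ=(2,i)$. Let $k^*$ be the first $k\ge k_2$ at which $k=L$ or the run is outside the region

$$\|Z-Z^\circ\|\le1/4,\qquad|y_3|\le1.\tag{2.11}$$

In this region, both $\|\mu\|$ and $\Theta=\det(\hat y,\mu)/\|\mu\|^2$ lie in $[1/C,C]$. For a function of $(\hat y,\mu,y_3)$, let $\langle\cdot\rangle$ denote its mean over $\vartheta\in[0,2\pi]$ on the ellipse $\hat y+i\mu=e^{-i\vartheta}Z$.

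We identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^4$. Let $\mathbf t_k=\tilde\mu^{k+1}/\|\tilde\mu^{k+1}\|$, and let $\mathbf n_k$ be its rotation through $\pi/2$. Let $W_k$ be the $4\times3$ matrix whose columns are $\mathbf n_k$ and the third and fourth coordinate vectors. Put $X_k=W_k^\top E_kW_k$. We write such matrices as

$$X=\begin{pmatrix}\alpha&r^\top\\ r&Y\end{pmatrix},\qquad r=\begin{pmatrix}r_3\\ r_4\end{pmatrix},\qquad Y=\begin{pmatrix}Y_{33}&Y_{34}\\ Y_{34}&Y_{44}\end{pmatrix},$$

and let $\iota=(1,0)^\top$.

**Lemma 2.5.** *Fix $N$ and $\Lambda$. For large records $L$, we have $s_k\ne0$ for all $k<k^*$. There are indices $k_3=o(L)$ and a subsequence of records along which $k^*/L\to t^*>0$ and $(Z_k,y_3^k,y_4^k,X_k)_{k_3\le k\le k^*}$ converges uniformly, as a function of $t=k/L$, to a Lipschitz function on $[0,t^*]$. The limit satisfies $0\preceq X\preceq\varepsilon I$,*

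$$Z(0)=Z^\circ,\quad y_3(0)=0,\quad |Y_{34}(0)-\ell|\le C\varepsilon\ell,\quad r_4(0)^2+Y_{34}(0)^2\le\ell^2,\tag{2.12}$$

*and, almost everywhere,*

$$\begin{aligned}\alpha'&=-D(2\alpha+\alpha^2+2\|r\|^2)+2\Phi r_3,\\ r'&=-D(I+Y)r+\Phi(Y-\alpha I)\iota,\\ Y'&=Drr^\top-\Phi(r\iota^\top+\iota r^\top),\\ y_3'&=\langle F_3\rangle-\tilde Dr_3,\qquad y_4'=-\tilde Dr_4,\qquad\|Z'\|\le C\varepsilon+CD\alpha.\end{aligned}\tag{2.13}$$

*Here $D=\Lambda h\langle\Theta^2\rangle$, $\tilde D=\Lambda h\langle\Theta\|\mu\|\rangle$ and $\Phi=\langle\Theta F_3/\|\mu\|\rangle$, for a nondecreasing function $h$ with $t\le h(t)\le1$.*

*Proof.* In this proof, $O(\cdot)$ may depend on everything except $k$ and $L$, and $\Delta$ denotes a forward difference.

*Step 1: the initial layer.* By Lemma 2.3, the run of $K_L$ up to time $k_1$ converges to that of $K$. The vectors $z^k,v^k,\tilde z^{k+1}$ also converge for $k_1\le k\le k_2$, because the $y$-component of $a^{k+1}$ tends to zero and $H_k$ is bounded.

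By (R2) and (R3), $K$ contributes nothing to this component for $k_1\le k\le k^*$. Therefore

$$B_ks_k=\omega\|\tilde\mu^{k+1}\|(\mathbf t_k+\phi_k),\qquad\phi_k=\frac{F(\tilde y^{k+1})}{\omega L\|\tilde\mu^{k+1}\|}=O(\eta).\tag{2.14}$$

In particular $s_k\ne0$.

Let $k_3$ be the first index with $\sum_{k_2\le k<k_3}c_k\ge\eta^{-1/2}$. By (2.9), $\omega k_3\to0$ and $k_3=o(L)$. The steps have size $O(\omega)$, so $Z_{k_3}\to Z^\circ$ and $y_3^{k_3}\to0$.

From (2.14), $|u_{k,3}|\le\|E_ku_k\|+O(\eta)$. Summing over $k_1\le k<k_3$ and using Lemma 2.2(b) and (c), we get

$$\sum c_ku_{k,3}^2\le C\varepsilon^2+o(1),\qquad\sum c_ku_{k,4}^2\le\ell^2+o(1).$$

By the Cauchy–Schwarz inequality, the third entry of $l_k$ changes by at most $C\varepsilon\ell+o(1)$ over this range. Since $\|l_k\|$ is nonincreasing, every limit of the data at time $k_3$ satisfies (2.12).

*Step 2: the error in the direction of the step.* Let $k\ge k_2+3$. From (2.3), $\tilde z^{k+1}=z^k+O(\omega)$. Since $q^k$ is $\omega$ times the first two entries of $\tilde y^k$, we have $\Delta q^k=O(\omega^2)$. Hence $\Delta\tilde\mu^{k+1}=-\omega\hat y^k+O(\omega^2)$. With $\Theta_k=\Theta(z^k)$, it follows that

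$$\Delta\mathbf t_k=\omega\Theta_k\mathbf n_k+O(\omega^2),\qquad\Delta\mathbf n_k=-\omega\Theta_k\mathbf t_k+O(\omega^2),\qquad\Delta\phi_k=O(\omega\eta).\tag{2.15}$$

Put $\xi_k=B_k^{-1}(\mathbf t_k+\phi_k)$ and $e_k=E_k\xi_k$. Then $\xi_k=\mathbf t_k+\phi_k-e_k$ is parallel to $s_k$. Lemma 2.2(a) gives $e_{k+1}=(1-c_k)e_k+E_{k+1}\Delta\xi_k$, that is,

$$B_{k+1}\Delta e_k=-c_ke_k+E_{k+1}(\Delta\mathbf t_k+\Delta\phi_k).\tag{2.16}$$

Thus $\|e_{k+1}\|\le(1-c_k/2)\|e_k\|+O(\omega)$. As $\omega\le\eta c_k$, the choice of $k_3$ gives $e_k=O(\eta)$ for $k\ge k_3$. In particular,

$$E_k\mathbf t_k=B_ke_k-E_k\phi_k=O(\eta).\tag{2.17}$$

Define $e_k^\circ=\eta h_k\Theta_kE_k\mathbf n_k$ and $d_k=\|e_k-e^\circ_k\|$. Then $c_ke_k^\circ=\omega\Theta_kE_k\mathbf n_k$. By Lemma 2.2(a),

$$\|\Delta E_k\|=O(c_kd_k+\omega),\qquad\|\Delta e_k^\circ\|=O(\eta)(c_kd_k+\omega+\Delta h_k).$$

Inserting these bounds and (2.15) in (2.16), we obtain for large $L$

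$$d_{k+1}\le(1-c_k/4)d_k+O(\omega\eta+\eta\Delta h_k).$$

Since $\omega\eta L=\Lambda$, summation gives $\sum_{k_3\le k<k^*}c_kd_k=O(1)$.

*Step 3: increments of the slow variables.* We write $\simeq$ for equality up to $O(\eta c_kd_k+\omega\eta^2+\omega^2)$. By Step 2 and (2.9), such remainders have total size $o(1)$ over $k_3\le k<k^*$.

We drop the index $k$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors of $\mathbb R^3$, and let $m=X\mathbf e_1$. By (2.17), $E\mathbf n=Wm+O(\eta)$. From (2.14),

$$\Delta y\simeq\omega\mu+\tfrac1L\big(F-\Lambda h\Theta\|\mu\|Wm\big),\qquad\Delta\mu\simeq-\omega\hat y .\tag{2.18}$$

Consequently $\Delta Z\simeq L^{-1}e^{i\omega k}(\hat F-\Lambda h\Theta\|\mu\|\alpha\mathbf n)$.

The matrix $X$ changes through the update and through the rotation of $W$. For the update, use

$$W^\top\xi=W^\top(\phi-e),\quad W^\top B_k\xi=W^\top\phi,\quad\|\xi\|^2=1+O(\eta),\quad\xi^\top B_k\xi=\|\xi\|^2+O(\|e\|).$$

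Up to an error $O(c\|e\|\eta^2)$, which is an allowed remainder, they give

$$W^\top(\Delta E)W\simeq c\,W^\top(ee^\top-e\phi^\top-\phi e^\top)W.$$

Write $\operatorname{sym}G=(G+G^\top)/2$. By (2.15) and (2.17), the rotation contributes

$$W_{k+1}^\top E_{k+1}W_{k+1}-W_k^\top E_{k+1}W_k\simeq-2\omega\Theta\operatorname{sym}\big[W^\top(B_ke-E\phi)\mathbf e_1^\top\big].$$

In both expressions we may replace $e$ by $e^\circ$. By (2.17), we may also replace $W^\top E$ by $XW^\top$ in the second. When we add the two expressions, the terms containing $\mathbf n^\top F$ cancel, and

$$\Delta X\simeq\frac{\Lambda h\Theta^2}{L}\Big(mm^\top-2\operatorname{sym}\big[(I+X)m\mathbf e_1^\top\big]\Big)+\frac{2\Theta F_3}{L\|\mu\|}\operatorname{sym}\big[X\mathbf e_2\mathbf e_1^\top-m\mathbf e_2^\top\big].\tag{2.19}$$

*Step 4: averaging.* Let $Q_k=(Z_k,y_3^k,y_4^k,X_k)$. We have shown that

$$\Delta Q_k\simeq L^{-1}\big(G_0(Q_k,\omega k)+h_kG_1(Q_k,\omega k)\big),$$

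where $G_0,G_1$ are bounded, Lipschitz and $2\pi$-periodic in the second argument. By the theorems of Arzelà–Ascoli and Helly, along a subsequence $Q$ converges uniformly and $h_{\lfloor tL\rfloor}$ converges pointwise. The limit starts in the interior of (2.11), so $t^*>0$.

Split the indices into groups of $\lfloor2\pi/\omega\rfloor$ consecutive steps. This length tends to infinity and is $o(L)$. On each group, $Q_k$ varies by $o(1)$ uniformly, and the sum over the phases is a Riemann sum. Freezing $h_k$ on each group costs $O(1/(\omega L))=o(1)$ in total, because $h_k$ is monotone. Hence the limit satisfies $Q'=\langle G_0\rangle+h\langle G_1\rangle$. Writing out (2.18) and (2.19) gives (2.13). ∎

We now show that the averaged system moves $y_4$ arbitrarily far while it stays in (2.11).

**Lemma 2.6.** *Let $N\ge8/\varepsilon^2$, and let $\Lambda$ be sufficiently large depending on $N,\varepsilon,\ell$. Then the limit in Lemma 2.5 has $t^*=1$ and*

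$$y_4(1)-y_4(7/8)\ge\varepsilon\ell N/C .$$

*Proof.* We have $\Lambda t/C\le D\le C\Lambda$, $\;D/C\le\tilde D\le CD$ and $|\Phi|\le C\varepsilon N$. Since $0\preceq X\preceq\varepsilon I$,

$$\|r\|'\le-D\|r\|+C\varepsilon^2N,\qquad\int_s^tD\|r\|\le\varepsilon+C\varepsilon^2N(t-s).\tag{2.20}$$

Splitting the integral at $t=\Lambda^{-1/2}$ shows that $\int_0^{t^*}\|r\|\le C(\varepsilon+\varepsilon^2N)\Lambda^{-1/2}$. So we may assume that $\int_0^{t^*}|\Phi|\|r\|\le\varepsilon\ell$.

*The solution stays inside (2.11).* Integrating the equation for $\alpha\geq0$ gives

$$\int_0^{t^*}D(\alpha+\|r\|^2)\le2\varepsilon.\tag{2.21}$$

Hence $\|Z-Z^\circ\|\le C\varepsilon$. When $|y_3|\ge1/2$, the term $\langle F_3\rangle$ points toward zero and has size at least $\varepsilon N/2$. By (2.20), $|y_3|$ increases by at most $C\varepsilon$ over any interval on which $|y_3|\ge1/2$. So $|y_3|\le3/4$. The limit never reaches the boundary of (2.11), and therefore $t^*=1$.

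*The entry $Y_{34}$ stays comparable to $\ell$.* From (2.13),

$$\tfrac12(r_4^2+Y_{34}^2)'=-D(1+Y_{44})r_4^2 .$$

Thus $\int_0^1Dr_4^2\le\ell^2/2$. Since $Y_{34}'=Dr_3r_4-\Phi r_4$, (2.21) shows that $Y_{34}$ changes by at most $(\sqrt\varepsilon+\varepsilon)\ell$. By (2.12), $Y_{34}\ge\ell/2$ on $[0,1]$.

*The coefficient $\Phi$ has a fixed sign.* On $[1/4,1]$ we have $D\ge\Lambda/C$. For large $\Lambda$, (2.20) gives

$$D\|r\|\le C\varepsilon^2N\quad\text{on }[1/2,1].\tag{2.22}$$

On the ellipse of $Z^\circ$,

$$\|\hat y\|^2=\tfrac52+\tfrac32\cos2\vartheta,\qquad\|\mu\|^2=\tfrac52-\tfrac32\cos2\vartheta,\qquad\det(\hat y,\mu)=2.$$

Put $\zeta=Ny_3+5/2$. On $[1/2,1]$ it satisfies

$$\zeta'=-\varepsilon N^2\Big(\big\langle\tanh(\zeta+\tfrac32\cos2\vartheta)\big\rangle+O(\varepsilon)\Big).$$

The mean is an odd function of $\zeta$ with positive derivative. Hence, for a suitable $C$, we have $|\zeta|'\le-\varepsilon^2N^2$ whenever $|\zeta|\ge C\varepsilon$. Since $|\zeta|\le2N$ and $N\ge8/\varepsilon^2$, it follows that $\zeta=O(\varepsilon)$ on $[3/4,1]$. On this interval,

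$$\Phi=-\varepsilon N(\Gamma+O(\varepsilon)),\qquad\Gamma=\left\langle\frac{2\tanh(\frac32\cos2\vartheta)}{(\frac52-\frac32\cos2\vartheta)^{3/2}}\right\rangle.$$

Pairing $\vartheta$ with $\vartheta+\pi/2$ shows that the absolute constant $\Gamma$ is positive.

*The drift.* On $[3/4,1]$, (2.22) now gives

$$r_4'=-D(1+Y_{44})r_4+Y_{34}(\Phi-Dr_3)\le-D(1+Y_{44})r_4-\Gamma\varepsilon\ell N/4 .$$

Here $\Lambda/C\le D(1+Y_{44})\le C\Lambda$. For $t\ge7/8$ we conclude that

$$r_4\le\varepsilon e^{-\Lambda/C}-\varepsilon\ell N/(C\Lambda).$$

For large $\Lambda$, this yields $y_4'=-\tilde Dr_4\ge\varepsilon\ell N/C$ on $[7/8,1]$. ∎

### 2.5 Unboundedness of the iterates

**Theorem 2.7.** *Let $\beta,\delta>0$ and $\tau\in(3/4,1]$, and suppose that $\{c_k\}$ satisfies Condition 2.1. Then the following holds for every $K$ in a dense $G_\delta$ subset of $\mathcal K$. Problem (2.1) and $S=\operatorname{diag}(0,\sigma I_2)$ satisfy the standard assumptions, but the sequence $\{y^k\}$ generated by (1.2)–(1.3) from $w^0=0$ and $B_0=\tau\lambda_{\max}(M^\delta)I$ is unbounded.*

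*Proof.* The standard assumptions hold for all $K\in\mathcal K$ by Subsection 2.1. For $R\in\mathbb N$, let $\mathcal U_R$ be the set of $K\in\mathcal K$ whose run has an index $k$ with

$$s_0,\dots,s_{k-1}\ne0\quad\text{and}\quad|y_4^k|>R.$$

This set is open by Lemma 2.3.

Let $K$ be resting, and let $\varrho$ and $\ell$ be as in Subsection 2.4. They do not depend on $N$. Choose $N\ge8/\varepsilon^2$ so that the lower bound in Lemma 2.6 exceeds $2R/\varrho$, and then choose $\Lambda$. By Lemmas 2.5 and 2.6, $K_L\in\mathcal U_R$ for infinitely many records $L$. Since $K_L\to K$, Lemma 2.4 shows that $\mathcal U_R$ is dense.

By Baire's theorem, $\bigcap_R\mathcal U_R$ is a dense $G_\delta$ set. Each of its members has an unbounded run. ∎

**Corollary 2.8.** *Under the hypotheses of Theorem 2.7, for every $R$ there is a problem (2.1) with a unique KKT point such that $\|(y^*,\mu^*)\|\le1$ and $\sup_k\|y^k\|>R$, in the coordinates of (2.2). Only $f$ depends on $R$.*

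*Proof.* Take $K\in\mathcal U_R$ and a saddle point $(y^*,\mu^*)$ of norm at most $1$. Add $\kappa(\|y-y^*\|^2-\|\mu-\mu^*\|^2)$ to $K$. This makes the saddle point unique. For small $\kappa>0$, Lemma 2.3 preserves the inequality $|y_4^k|>R$. ∎

**Remark 2.9.** Indefiniteness is not the cause of the failure, since for $\tau=1$ the examples have $T_k\succeq\delta I$ for all $k$. They also satisfy $\sum_k\|T_{k+1}-T_k\|^2<\infty$ by Lemma 2.2. As $\sigma$ is arbitrary, $\delta$ may be as small as we like relative to $M$.

## 3 VMIP-ADMM with other damping sequences

### 3.1 Convergence for weights bounded away from zero

The following complement shows that the undamped method converges on the problems of Theorem 2.7. It combines Lemma 2.2(b) with the observation of Han and He [10] that proximal methods tolerate square-summable relative errors.

**Proposition 3.1.** *Suppose that the standard assumptions hold, $B_0\succ0$ and $\inf_kc_k>0$. Then the sequence $\{w^k\}$ generated by (1.2)–(1.3) converges to a point of $\Omega^*$.*

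*Proof.* Let $\epsilon_k=\|(B_k-M^\delta)s_k\|/\|s_k\|$, with $\epsilon_k=0$ if $s_k=0$. Lemma 2.2(b), applied after the change of variables $(M^\delta)^{1/2}$, gives $\sum_k\epsilon_k^2<\infty$. The optimality conditions of (1.2) are

$$A^\top\lambda^{k+1}+\beta A^\top Bs_k-S(x^{k+1}-x^k)\in\partial f(x^{k+1}),\qquad B^\top\lambda^{k+1}-T_ks_k=\nabla g(y^{k+1}).\tag{3.1}$$

For $w^*\in\Omega^*$, put $V_k=\|w^k-w^*\|_G^2$ with $G=\operatorname{diag}(S,\ \delta I+\beta B^\top B,\ I/\beta)$. Write $T_k=\delta I+(B_k-M^\delta)$. Adding the monotonicity inequalities for $\partial f$ and $\nabla g$ and completing squares gives

$$\begin{aligned}V_{k+1}\le V_k&-\|x^{k+1}-x^k\|_S^2-\delta\|s_k\|^2-\beta\|Ax^{k+1}+By^k-b\|^2\\&+2\epsilon_k\|s_k\|\|y^{k+1}-y^*\|.\end{aligned}$$

The last term is at most $\frac\delta2\|s_k\|^2+2\delta^{-2}\epsilon_k^2V_{k+1}$. Hence $V_k$ converges, and the three subtracted terms tend to zero.

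It follows that $y^k$, $\lambda^k$, $Ax^k$ and $\|x^k\|_S$ are bounded. Since $S+\beta A^\top A\succ0$, the sequence $\{w^k\}$ is bounded. By (3.1), each cluster point belongs to $\Omega^*$. Taking a cluster point as $w^*$ gives $V_k\to0$ and $Ax^k\to Ax^*$. Thus $w^k\to w^*$. ∎

### 3.2 Discussion on Condition 2.1

Let $\{c_k\}$ be nonincreasing, and let $B_0=\tau\lambda_{\max}(M^\delta)I$ with $\tau\in(3/4,1)$. Under the standard assumptions, the results are as follows.

| Weights | Case of $c_k=(k+1)^{-\nu}$ | Iterates |
|---|---|---|
| $\lim_k c_k>0$ | $\nu=0$ | converge (Proposition 3.1) |
| $c_k\to0$, $\ \sup_kkc_k=\infty$ | $0<\nu<1$ | can be unbounded (Theorem 2.7) |
| $c_k=O(1/k)$, $\ \sum_kc_k=\infty$ | $\nu=1$ | not settled here |
| $\sum_kc_k<\infty$ | $\nu>1$ | converge [9] |

In particular, the hypothesis of [9] cannot be weakened to $\sum_kc_k^{1+\epsilon}<\infty$ for any $\epsilon>0$. Among nonincreasing weights tending to zero, it is optimal up to logarithmic factors. Indeed, $c_k=1/((k+3)\log^2(k+3))$ is summable, while $c_k=\log(k+3)/(k+3)$ satisfies Condition 2.1.

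## 4 Conclusions

We have shown that the convergence of VMIP-ADMM with the BFGS update does not depend monotonically on the amount of damping. Summable weights and weights bounded away from zero give convergence under the standard assumptions. Every nonincreasing sequence that tends to zero and is not $O(1/k)$ admits a problem of fixed dimension with unbounded iterates.

Two questions remain. The first concerns nonsummable weights of order $O(1/k)$, since our averaging argument needs $Lc_L\to\infty$. The second is whether a bounded set $\Omega^*$ forces bounded iterates for all weights. By Corollary 2.8, such a bound could not be uniform in $f$ for a given initial distance.
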